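# Long-Range Order Blocks Meta Learning for High-dimensional Ising Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when auxiliary tasks with a constant number of samples each can remove the factor $\log p$ from the sample complexity of neighborhood selection in a novel Ising task on $p$ nodes. Xie and Honorio obtained such a reduction under a centering assumption on the task distribution. For general task distributions we find a sharp threshold in the width $\beta$, the largest total coupling at a node. Consider ferromagnetic tasks whose support union has degree $d$ and whose nonzero couplings are $\Omega(1/d)$. If $\beta\le1$, then $O(d^4\log p)$ tasks with one sample each reduce the novel sample size to $O(d^3\log d)$. If $\beta>1$, then for every fixed number of samples per task, every method needs $\exp(d^{c})\log p$ tasks or $\Omega(d^2\log p)$ novel samples. The threshold is the same for couplings of arbitrary sign, with two samples per task and quasi-polynomially many tasks below it. The lower bound uses long-range order to hide an edge between arbitrarily distant nodes.

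## 1 Introduction

The Ising model is the basic graphical model for binary data, and recovering its graph from a single task is well understood. Ravikumar et al. [14] showed that $\ell_1$-regularized logistic regression succeeds with $O(d^3\log p)$ samples under dependency and incoherence conditions. Santhanam and Wainwright [15] showed that $\Omega(\alpha^{-2}\log p)$ samples are necessary when the weakest coupling is $\alpha$. Bento and Montanari [3] found that several simple algorithms fail once long-range correlations appear. That obstacle turned out not to be intrinsic: at every fixed width, $O(\alpha^{-4}\log p)$ samples and polynomial time suffice, by work of Bresler [4] and Klivans and Meka [9].

Meta learning aims to do better by using many related tasks with few samples each. Xie and Honorio [18] consider random Ising tasks supported on a common graph of degree $d$. They pool $O(d^3\log p)$ auxiliary tasks to estimate this graph, and then select a neighborhood in a novel task from $O(d^3\log d)$ samples. Their Assumption 4.3 requires the pooled logistic score to be essentially centered at a parameter whose support contains every task's edges. This is a real restriction, since a mixture of Ising models need not be Markov with respect to the common graph. We ask how far the reduction from $\log p$ to $\log d$ extends beyond it.

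Showing that the support union is hard to recover would not answer this question. The novel task needs only a list containing the true neighbors, and it pays only the logarithm of the length of that list. A learner may confuse an edge with any short path and lose almost nothing. A lower bound must therefore hide the far end of an edge among a number of candidates that grows with $p$.

Earlier work does not give such a bound. The lower bounds for meta sparse regression [17] and meta precision matrix estimation [19] grow logarithmically in the dimension and at most polynomially in the sparsity. Anandkumar et al. [2] recover the union graph of a mixture with a bounded number of components. Aliakbarpour et al. [1] study arbitrary task distributions with few samples per task, for linear representations in classification. Kim and Park [8] study transfer between Ising models with nearby parameters, in a regime where the target sample size dominates $\log p$.

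We show that meta learning, unlike single-task learning, has a statistical phase transition, located exactly at width one. Up to width one, the reduction holds without centering, dependency or incoherence assumptions (Theorem 4.2). At every larger width it requires $\exp(d^c)\log p$ tasks, even for ferromagnets and with unlimited computation (Theorem 4.3, the main result). Above width two, infinitely many one-sample tasks can be useless (Proposition 4.4).

Several ingredients are borrowed. That long-range correlations can imitate an edge was observed in [3], and ordered phases were used as gadgets by Sly [16]. Weighting a prior by the partition function is the planting device [10]. Our calibration step is a truncated Bernoulli factory in the spirit of [11]. The example uses the gauge and duplication identities of [13, 7]. For the upper bound, growing a superset and then pruning it follows [4], and the regression analysis follows [12].

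## 2 Preliminaries

### 2.1 Ising Model and Model Selection

For a symmetric $p\times p$ matrix $\theta$ with zero diagonal, let
$$\mathbb P_\theta(x)\propto e^{H_\theta(x)},\qquad H_\theta(x)=\sum_{s<t}\theta_{st}x_sx_t,\qquad x\in\{\pm1\}^p .$$
The *width* of $\theta$ is $\max_s\sum_t|\theta_{st}|$. The model is *ferromagnetic* if all couplings are nonnegative. The neighborhood of $r$ is $\mathcal N(r)=\{t:\theta_{rt}\ne0\}$, and $\mathcal N_\pm(r)$ also records the signs. We write $\Sigma_\theta=\mathbb E_\theta XX^T$.

### 2.2 Neighborhood-based Logistic Regression

We have $\mathbb E_\theta[X_r\mid X_{\setminus r}]=\tanh(\sum_t\theta_{rt}X_t)$. Given a list $L$ of candidate neighbors, the logistic loss is therefore, up to a constant, the sample average
$$\ell(w)=\hat{\mathbb E}\big[\log\cosh(w\cdot X_L)-X_r\,w\cdot X_L\big],\qquad w\in\mathbb R^L .$$

### 2.3 Standard Inequalities

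Griffiths' inequalities [7, 6] give $|\mathbb E_\theta X_sX_t|\le\mathbb E_{|\theta|}X_sX_t$, and $\mathbb E_\theta X_sX_t\ge\tanh\theta_{st}$ for ferromagnets. Fisher [5] bounds $\mathbb E_{|\theta|}X_sX_t$ by the sum of $\prod_e\tanh|\theta_e|$ over self-avoiding paths from $s$ to $t$.

We use Fano's inequality in the following form. Let $u$ be uniform on $M$ values, and let the data have law $P_u$. If a list of at most $l$ values computed from the data contains $u$ with probability $\rho$, then for any law $P_*$,
$$\rho\log(M/l)\le\log2+\max_u\mathrm{KL}(P_u\|P_*).\tag{1}$$

## 3 Generative Model and Estimation Method

### 3.1 Generative Model for Meta Learning on Ising Models

**Definition 3.1.** Parameters $\theta^{(1)},\dots,\theta^{(K+1)}$ are drawn independently from an unknown distribution $\pi$. The learner receives $n$ i.i.d. samples $X^{(k)}_1,\dots,X^{(k)}_n$ from each auxiliary task $k\le K$, and $n'$ i.i.d. samples from the novel task $K+1$. Given a node $r$, it must output $\mathcal N_\pm(r)$ for the novel task. The *support union* is the graph of pairs with $\pi(\theta_{st}\neq0)>0$.

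*Remark.* Success is measured at one given node, which is also how we read the novel-task guarantee of [18]. No guarantee for all nodes at once can be free of $p$. Indeed, suppose each edge of a known perfect matching is kept independently with probability $1/2$. Then the optimal rule misjudges each edge independently with probability at least $e^{-O(n')}$, so $n'=\Omega(\log p)$ is necessary.

### 3.2 Estimation Method

**Estimating a Candidate List from $K$ Tasks.** Let $\tau>0$ be a threshold. For ferromagnetic tasks, take
$$L=\Big\{t\ne r:\ \frac1K\sum_{k=1}^KX^{(k)}_{1,r}X^{(k)}_{1,t}\ge\frac\tau2\Big\}.\tag{2}$$
For arbitrary signs, use two samples per task to compute
$$\hat M_A=\frac1K\sum_{k=1}^K\prod_{s\in A}X^{(k)}_{1,s}X^{(k)}_{2,s}.$$
Fix an integer $k_0$. Call $t\notin T$ a *successor* of a set $T$ if $\hat M_{A\cup\{t\}}\ge\tau/2$ for some $A\subseteq T$ with $|A|\le k_0$. Let $L$ consist of all nodes that occur in a sequence $t_1,\dots,t_j$ with $j\le d$, in which each $t_i$ is a successor of $\{r,t_1,\dots,t_{i-1}\}$.

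**Estimating the Support of the Novel Task.** From the novel samples, compute
$$\hat w\in\arg\min\{\ell(w)+\lambda\|w\|_1:\ w\in\mathbb R^L,\ \|w\|_1\le1\}.\tag{3}$$
Report, with their signs, the coordinates exceeding half the minimum coupling in absolute value.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 4.1.** The support union has degree at most $d$. Almost surely, $\theta\sim\pi$ has width at most $\beta$, and its nonzero couplings have absolute value at least $\alpha$.

Throughout, $d\ge2$ and $0<\alpha\le1/d$, and the learner knows these parameters. Let $\mathcal P(\beta)$ be the class of distributions satisfying Assumption 4.1, and let $\mathcal P^+(\beta)$ be its ferromagnetic subclass. The natural scale is $\alpha\asymp1/d$.

### 4.2 Main Theorems

#### 4.2.1 Support Recovery up to Width One

**Theorem 4.2.** *Let $\beta\le1$ and $0<\delta<1/2$. There is an absolute constant $C$ such that the method of Section 3.2, with suitable $\tau,k_0,\lambda$, succeeds with probability at least $1-\delta$ in each of the following cases.*

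*(a) $\pi\in\mathcal P^+(\beta)$, $n=1$, and*
$$K\ge C\frac{d^2}{\alpha^2\delta^2}\log\frac p\delta,\qquad n'\ge C\frac d{\alpha^2}\log\frac1{\alpha\delta}.$$

*(b) $\pi\in\mathcal P(\beta)$, $n=2$, and*
$$K\ge\frac{d^{C\log(1/\alpha)}}{\delta^2}\log\frac p\delta,\qquad n'\ge C\frac{d^2}{\alpha^2}\log^2\frac1{\alpha\delta}.$$

*Sketch of Proof.* At width at most one, any bounded function is substantially correlated with only a few spins, so the list is short. As long as a neighbor is missing, some missing neighbor is correlated with a low-degree monomial in the nodes already found. The list therefore contains the neighborhood. The full proof is in Appendix C.

#### 4.2.2 Lower Bounds above Width One

**Theorem 4.3.** *Fix $\beta>1$ and $n\ge1$. There are $c>0$ and $d_0$ such that the following holds whenever $d\ge d_0$, $p\ge d^2$ and*
$$K\le\exp(d^c)\log p .$$

*(a) Any method that succeeds with probability at least $1/2$ for every $\pi\in\mathcal P^+(\beta)$ uses*
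$$n'\ge\frac{\log p}{5\alpha^2}.$$

*(b) No list of at most $p^{1/4}$ nodes computed from the auxiliary tasks contains the novel neighborhood with probability at least $1/2$ for every $\pi\in\mathcal P^+(\beta)$.*

Part (a) says that the single-task lower bound $\Omega(\alpha^{-2}\log p)$ survives the auxiliary data. For ferromagnets with $\alpha\asymp1/d$, the number of tasks needed to make $n'$ independent of $p$ thus jumps from $O(d^4\log p)$ to at least $\exp(d^c)\log p$ as $\beta$ passes one.

*Sketch of Proof.* Take many independent ordered ferromagnets on a large grid. Across the $n$ samples of a task, each displays a phase in $\{\pm1\}^n$, which with high probability is the same at any two given sites. If $2^n$ of them display all possible phases, they form a dictionary shared by distant sites. The likelihood factor of an edge $rv$ can then be written using only the comparisons of $r$ and of $v$ with this dictionary. These comparisons are local, so the factor can be cancelled by reweighting the prior on local couplings. A calibration step removes the noise in the local view of the phases, and a telescoping sum selects a complete dictionary. The full proof is in Appendix D.

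With one sample per task and a larger width, the cancellation can be made exact.

**Proposition 4.4.** *Fix $\beta>2$ and let $n=1$. For all large $d$ and all $p\ge d^2$, the conclusion of Theorem 4.3(a) holds for every $K$.*

In the example behind this proposition (Appendix B), the hidden edge is present in every task. Yet the pooled data follow exactly an Ising model without that edge, so no goodness-of-fit test on them can reveal the problem.

**Concluding Remarks.** The assumptions of [18] can be replaced by a bound on the width, at a polynomial or quasi-polynomial cost in tasks, precisely when that bound is at most one. Our hard distributions lie outside those assumptions, so they do not contradict [18]. The exponent $c$ in our proof is small and depends on $n$ and $\beta$. We do not determine its best value, or whether Theorem 4.2(b) holds with polynomially many tasks. Our construction hides one edge, which suffices against a guarantee for a given node. It remains open whether a constant fraction of the neighborhoods can be hidden for every fixed $n$.

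## A Summary of Notations

In the lower bounds, $Y$ denotes the $n$ samples $X_1,\dots,X_n$ of one task.

| Notation | Description |
|---|---|
| $Y_a\in\{\pm1\}^n$ | *pattern* of node $a$: its values in the $n$ samples |
| $q=2^n$ | number of patterns |
| $\langle Y_a,Y_b\rangle$ | *overlap* (inner product), equal to $n$ exactly when $Y_a=Y_b$ |
| $y\circ g$ | coordinatewise product |
| $f_I(y)$ | fraction of the nodes of $I$ with pattern $y$ |
| $g_I$ | *phase* of $I$: the coordinatewise majority of its patterns, for $\lvert I\rvert$ odd |

Constants $c,C>0$ may change from line to line. They are absolute in Appendices C and E. Elsewhere they depend only on $\beta$ and $n$.

## B Illustrative Example

This appendix introduces two tools and uses them to prove Proposition 4.4.

### B.1 Weighted Task Distributions

Take a finite set of *seeds* $\omega$, with weights $\nu(\omega)\ge0$ and Ising Hamiltonians $H_\omega$. Additive constants in $H_\omega$ are allowed. Define
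$$Q(\omega,Y)\propto\nu(\omega)\exp\Big(\sum_{i=1}^nH_\omega(X_i)\Big).\tag{4}$$
Given $\omega$, the samples are i.i.d. from the model $H_\omega$. Thus $Q$ describes one task and its samples under the task distribution $\pi(\omega)\propto\nu(\omega)Z_\omega^n$, where $Z_\omega=\sum_xe^{H_\omega(x)}$. A term $Jx_ax_b$ contributes $J\langle Y_a,Y_b\rangle$ to the exponent.

We will compare two distributions of this kind. Under $\pi_*$ the task is $H_\omega$. Under $\pi$ it is $H_\omega$, possibly with one added coupling $\alpha$, and the seed marginals satisfy $\pi(\omega)\le4\pi_*(\omega)$. Adding the coupling costs at most $\alpha^2/2$ in divergence per sample, because the second derivative of the log partition function in that coupling is at most one. By the chain rule and data processing,
$$\mathrm{KL}(\text{novel samples under }\pi\ \|\ \text{novel samples under }\pi_*)\le\log4+n'\alpha^2/2 .\tag{5}$$

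### B.2 Ordered Layers

Fix $\beta_0>1$, an odd integer $m$, and a square grid $\Gamma$ of any size. A *layer* has a *block* $I_u$ of $m$ nodes for each site $u\in\Gamma$. Two nodes in the same block have coupling $\beta_0/m$, and two nodes in adjacent blocks have coupling $m^{-3/2}$. The width is at most $\beta_0+4m^{-1/2}$.

In a *decorated layer*, each block may also have an extra node of its own. The Hamiltonian may also contain, for each block, a quadratic form in that block and its extra node, bounded in absolute value by $\sqrt m$.

Let $\mu>0$ solve $\mu=\tanh(\beta_0\mu)$, and put $f_*(y)=\prod_{i=1}^n(1+\mu y_i)/2$. For a small fixed $\eta>0$, call a block $I$ *typical* if $|f_I(y)-f_*(y\circ g_I)|\le\eta$ for all $y$.

**Lemma B.1.** *Draw $n$ samples from a decorated layer, with $m$ large. Any given block is typical with probability at least $1-e^{-cm}$. Any two given blocks have the same phase with probability at least $1-e^{-c\sqrt m}$. The constants depend only on $\beta_0,n,\eta$.*

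The proof is in Section F.1.

### B.3 Proof of Proposition 4.4

Take one undecorated layer with $\beta_0=(2+\beta)/4$ and with $m$ the largest odd integer at most $\sqrt d$. Use the largest grid that fits in $p$ nodes, and leave the remaining nodes isolated. Let $J$ be the coupling matrix, and place $r$ in one of the blocks.

The candidates $v$ are the nodes of blocks neither equal nor adjacent to the block of $r$. There are at least $p^{1/3}$ of them. By symmetry within blocks, $C_v:=\mathbb E_JX_rX_v$ is the expected product of two block averages. Lemma B.1 with $\eta\le\mu/4$ gives $C_v\ge\mu^2/8$ for large $d$.

For a seed $s\in\{\pm1\}^p$, define
$$H_s(x)=H_J(x)+H_J(s\circ x),\qquad\nu_v(s)=1-\frac{\tanh\alpha}{C_v}\,s_rs_v .$$
Each coupling of $H_s$ is $0$ or $2J_{ab}$. Let $\pi_v$ be given by (4), with weights $\nu_v$ and Hamiltonians $H_s+\alpha x_rx_v$. For large $d$ we have $\nu_v\in[1/2,3/2]$ and $\pi_v\in\mathcal P^+(\beta)$. Substituting $s\circ x$ for $s$ in the sum below shows that one sample has law proportional to
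$$e^{H_J(x)}e^{\alpha x_rx_v}\sum_s\nu_v(s)e^{H_J(s\circ x)}\ \propto\ e^{H_J(x)}(1+x_rx_v\tanh\alpha)(1-x_rx_v\tanh\alpha)\ \propto\ e^{H_J(x)} .$$
So the auxiliary data have the same law for every $v$.

For the novel task, compare $\pi_v$ with the distribution $\pi_*$ given by weights $1$ and Hamiltonians $H_s$. We have $\pi_v(s)\le3e^{2\alpha}\pi_*(s)\le4\pi_*(s)$. A correct neighborhood identifies $v$, so (1) and (5) give
$$\tfrac16\log p\le\log8+n'\alpha^2/2 .$$
For large $d$ this implies the claim. ∎

## C Proof of Theorem 4.2

Let $c_*=\operatorname{sech}^2(1)$. The following lemmas are proved in Appendix E. Both concern a fixed $\theta$ of width at most one, degree at most $d$ and minimum coupling at least $\alpha$.

**Lemma C.1.** *Every row of $\Sigma_\theta$ has absolute sum at most $4/\alpha^2$, and $\Sigma_\theta\succeq(c_*^2/2)\,\mathrm{Id}$.*

**Lemma C.2.** *Suppose $L\supseteq\mathcal N(r)$ and $n'\ge Cd\alpha^{-2}\log((1+|L|)/\delta)$. Take $\lambda=c_0\alpha/\sqrt d$ for a small absolute constant $c_0$. Then thresholding (3) recovers $\mathcal N_\pm(r)$ with probability at least $1-\delta/2$.*

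The list is independent of the novel task. It therefore suffices to show that, with probability at least $1-\delta/2$, the list is short and contains $\mathcal N(r)$.

### C.1 Ferromagnetic Tasks

Set $\tau=\alpha\delta/(8d)$ and $\bar m_t=\mathbb E_\pi\mathbb E_\theta X_rX_t\ge0$. By Hoeffding's inequality, all averages in (2) are within $\tau/4$ of their means with probability at least $1-\delta/4$. On this event, $L$ contains every $t$ with $\bar m_t\ge\tau$, and Lemma C.1 gives $|L|\le16/(\alpha^2\tau)$.

Griffiths' inequality gives $\bar m_t\ge(\alpha/2)\,\pi(\theta_{rt}\ne0)$. So a node with $\bar m_t<\tau$ is a novel neighbor with probability at most $\delta/(4d)$. A union bound over the at most $d$ neighbors of $r$ in the support union proves (a).

### C.2 Tasks with Arbitrary Signs

Write $\tanh z=\sum_ja_jz^j$. Then $\sum_j|a_j|=\tan1<2$ and $\sum_{j>k}|a_j|\le(2/3)^k\tan(3/2)$. Choose $k_0=O(\log(1/\alpha))$ so that $\sum_{j>k_0}|a_j|\le c_*^3\alpha^2/4$, and set
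$$\eta_0=\frac{c_*^3\alpha^2}{12},\qquad\tau=\frac{\delta\eta_0^2}{4(d+2)^{k_0+1}}.$$
Let $m_A(\theta)=\mathbb E_\theta\prod_{s\in A}X_s$. The statistic $\hat M_A$ has mean $M_A=\mathbb E_\pi m_A^2$. For the stated $K$, with probability at least $1-\delta/4$, we have $|\hat M_A-M_A|\le\tau/4$ for all $|A|\le k_0+1$. We work on this event.

*Length of the list.* If $|f|\le1$ and $b=\mathbb E_\theta[fX]$, then $\|b\|_2^2=\mathbb E_\theta[f\,b\cdot X]\le(b^T\Sigma_\theta b)^{1/2}$. By Lemma C.1, $\|b\|_2^2\le4/\alpha^2$. Hence $\sum_{t\notin A}M_{A\cup\{t\}}\le4/\alpha^2$ for every $A$. A set of at most $d$ nodes thus has at most $16(d+1)^{k_0}/(\alpha^2\tau)$ successors, which gives
$$\log(1+|L|)\le Cd\log^2\frac1{\alpha\delta}.$$

*Coverage.* Consider the sets $A$ of size at most $k_0+1$ drawn from $r$ and its neighbors in the support union. There are at most $(d+2)^{k_0+1}$ of them. By Markov's inequality, with probability at least $1-\delta/4$, every such set with $|m_A(\theta)|\ge\eta_0$ in the novel task has $M_A\ge\tau$.

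Let $T\subsetneq\mathcal N(r)$. Put $h=\sum_{t\in T}\theta_{rt}X_t$ and $h'=\sum_{t\in\mathcal N(r)\setminus T}\theta_{rt}X_t$. Since $|h|\le1$ and $|h+h'|\le1$, Lemma C.1 gives
$$\mathbb E_\theta[(X_r-\tanh h)h']=\mathbb E_\theta[(\tanh(h+h')-\tanh h)h']\ge c_*\mathbb E_\theta h'^2\ge c_*^3\alpha^2/2 .$$
So some $t\in\mathcal N(r)\setminus T$ has $|\mathbb E_\theta[(X_r-\tanh h)X_t]|\ge c_*^3\alpha^2/2$. Truncating the series at degree $k_0$ loses at most half of this bound. The function $X_r-\sum_{j\le k_0}a_jh^j$ is a combination of monomials of degree at most $k_0$ on $T\cup\{r\}$, with absolute coefficients summing to less than $3$. One of these monomials therefore satisfies $|m_{A\cup\{t\}}(\theta)|\ge\eta_0$, and $t$ is a successor of $T\cup\{r\}$. Induction from $T=\emptyset$ gives $\mathcal N(r)\subseteq L$, proving (b). ∎

## D Proof of Theorem 4.3

Set $\beta_0=(1+\beta)/2$, and let $N$ be a large integer. We construct a base law $Q$ of the form (4), and then modify it to insert an edge. Conditional expectations given $Y$ always refer to $Q$.

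The base weight $\nu$ will be a product measure, and each component of the seed will add its own term to the Hamiltonian. By (4), **the components are then conditionally independent given $Y$**. This lets us treat the random couplings as noisy measurements of the samples.

### D.1 Reading the Samples from the Couplings

A *probe of strength $h$* on node sets $I_1,\dots,I_l$, with $l\le q^2$, is the following seed component. Under $\nu$ it draws nodes $a_i\in I_i$ and integers $\xi_{ij}\in\{0,\dots,n\}$, all independently and uniformly. It adds
$$h\sum_{i<j}\xi_{ij}x_{a_i}x_{a_j}$$
to the Hamiltonian. A term with $a_i=a_j$ is a constant. The *normalizer* of the probe is
$$w(Y)=\mathbb E_\nu\exp\Big(h\sum_{i<j}\xi_{ij}\langle Y_{a_i},Y_{a_j}\rangle\Big).$$
We only use strengths $h\le1/2$ small enough that this exponential always lies in $[1/2,2]$.

**Lemma D.1.** *Let $\psi$ be a function of the overlaps among $a_1,\dots,a_l$, with $|\psi|\le1$. There is a function $R$ of $\xi$ with $|R|\le h^{-C_0}$, where $C_0$ depends only on $n$, such that for every $Y$,*
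$$\mathbb E_\nu\Big[R\exp\Big(h\sum_{i<j}\xi_{ij}\langle Y_{a_i},Y_{a_j}\rangle\Big)\Big]=\bar\psi(Y).$$
*Here $\bar\psi$ is the average of $\psi$ over the choice of nodes. In particular, for a probe that is an independent component of the seed, $\mathbb E[R\mid Y]=\bar\psi(Y)/w(Y)$.*

A random node of a block is only a noisy copy of the block's phase. The next lemma removes this noise. A *calibration* of a block $I$ consists of
$$T=2N^2\lceil N^{2+6C_0}\rceil$$
independent probes of strength $N^{-3}$, each on $q$ copies of $I$, conditioned on no node lying in more than $N^2$ of them. The whole calibration counts as one seed component. From now on, the block size $m$ is the least odd integer at least $T^3$.

**Lemma D.2.** *For small enough $\eta$ and large $N$, there are functions $\hat c_i,\hat c_i'$ of the calibration, for $1\le i\le q$, bounded by $C$, with the following property. Whenever $I$ is typical, there are numbers $c_i=c_i(Y)$, bounded by $C$, such that*
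$$\sum_{i=1}^qc_if_I(y)^i=\mathbf 1\{y=g_I\}\quad\text{for all }y.\tag{6}$$
*Moreover, $\mathbb E[\hat c_i\mid Y]$, $\mathbb E[\hat c'_j\mid Y]$ and $\mathbb E[\hat c_i\hat c'_j\mid Y]$ are within $e^{-cN^2}$ of $c_i$, $c_j$ and $c_ic_j$, respectively.*

These lemmas are proved in Sections F.2 and F.3.

Together they let us read functions of phases. Take a probe of constant strength on $q$ copies of each of the distinct calibrated blocks $I_1,\dots,I_l$, and possibly on one further node $v$. Let $\varphi(y_0,y_1,\dots,y_l)$ depend only on overlaps, with $y_0$ omitted if there is no node $v$.

For $\mathbf i\in\{1,\dots,q\}^l$, define $\psi_{\mathbf i}$ as follows. Evaluate $\varphi$ at $Y_v$ and the first pattern drawn from each block. Then multiply by the indicator that, for each $t$, the first $i_t$ nodes drawn from $I_t$ have equal patterns. Its average is
$$\bar\psi_{\mathbf i}=\sum_{y_1,\dots,y_l}\varphi(Y_v,y_1,\dots,y_l)\prod_tf_{I_t}(y_t)^{i_t}.$$
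Let $R_{\mathbf i}$ be given by Lemma D.1, rescaled by $\|\varphi\|_\infty$. We call $\sum_{\mathbf i}R_{\mathbf i}\prod_t\hat c_{i_t}(I_t)$ the *reading* of $\varphi$. It is bounded by $C\|\varphi\|_\infty$. By (6), when the blocks are typical its conditional mean is
$$\frac{\varphi(Y_v,g_{I_1},\dots,g_{I_l})}{w(Y)}+O\big(\|\varphi\|_\infty e^{-cN^2}\big).\tag{7}$$
The same holds with $\hat c'$ in place of $\hat c$.

### D.2 The Base Distribution

Given $d$, choose the largest $N$ for which $m^2\le d$. Since $m\le N^C$, we have $N\ge d^c$.

Take $qN$ layers over a common grid $\Gamma$, divided into $N$ *groups* of $q$ layers. Write $I_{u,b,j}$ for the block at site $u$ in layer $j$ of group $b$, and $g_{u,b,j}$ for its phase. Add one node $v_u$ for each site. Fix a site $o$ and let $r=v_o$. Use the largest grid that fits in $p$ nodes, leaving the rest isolated. Each site uses $qNm+1\le d$ nodes and $p\ge d^2$, so $|\Gamma|-1\ge p^{1/3}$.

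Let $h_0$ be a small constant. The seed has the following independent components.

1. Every block has a calibration.
2. Every group $b$ has a probe of strength $h_0$ on $q$ copies of each of $I_{o,b,1},\dots,I_{o,b,q}$. Call its normalizer $\tilde w_b\in[1/2,2]$.
3. Every site $u$ has a *port*. With $\nu$-probability $0.99$ the port is idle and adds nothing. Otherwise it picks $(b,j)$ uniformly, and places a probe of strength $h_0$ on $\{v_u\}$ and $q$ copies of $I_{u,b,j}$. The normalizer of the whole port is $w_u\in[0.99,1.01]$.

We will also allow one *planted edge* of weight $\alpha$ between $r$ and a fixed $v_u$, with $u\neq o$.

All these tasks are ferromagnetic. Their width is at most $\beta_0+4m^{-1/2}+C/N+Ch_0+\alpha$, which is at most $\beta$ for small $h_0$ and large $N$. Their support union has degree at most $qNm+1\le d$. Every nonzero coupling is at least $\min(m^{-3/2},h_0,\alpha)=\alpha$. So any distribution on these tasks belongs to $\mathcal P^+(\beta)$.

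Call group $b$ *complete* if $g_{o,b,1},\dots,g_{o,b,q}$ are distinct, so that they list every pattern exactly once. Put $\kappa=q!/q^q$, and define two events.

- $\mathcal G_u$: all blocks at $o$ and $u$ are typical, and $g_{o,b,j}=g_{u,b,j}$ for all $b,j$.
- $\mathcal C$: at least $\kappa N/2$ groups are complete.

For every seed, with or without the planted edge, we claim that
$$\mathbb P(\mathcal G_u^c)\le e^{-cN^2},\qquad\mathbb P(\mathcal C^c)\le e^{-cN}.\tag{8}$$
To see this, delete the group probes and the planted edge. This changes the probability of each $Y$ by a factor at most $e^{C'h_0N}$, where $C'$ depends only on $n$. What remains, apart from isolated nodes, is a collection of $qN$ independent decorated layers, since each port touches at most one block.

In that model, Lemma B.1 gives $\mathbb P(\mathcal G_u^c)\le CNe^{-c\sqrt m}$, and $\sqrt m\ge N^2$. By spin-flip symmetry, the phases at $o$ are independent and uniform. Groups are thus complete independently with probability $\kappa$, and Chernoff's bound gives $\mathbb P(\mathcal C^c)\le e^{-\kappa N/8}$. Choosing $C'h_0\le\kappa/16$ proves (8).

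### D.3 Simulating a Distant Edge

The planted edge multiplies the weight in (4) by $1+F_u$, where
$$F_u=e^{\alpha\langle Y_r,Y_{v_u}\rangle}-1,\qquad|F_u|\le C\alpha .$$
We now build a function of the seed alone whose conditional mean is almost exactly $F_u/(w_ow_u)$. Define three readings.

- $Z_b$ is the reading of $\mathbf 1\{y_1,\dots,y_q\text{ are distinct}\}$ from the probe of group $b$, using $\hat c$.
- $U_{b,j}$ is $100qN$ times the reading of $\mathbf 1\{y_0=y_1\}$ from port $o$, using $\hat c'$, if that port picked $(b,j)$. Otherwise it is zero.
- $V_{u,b,j}$ is defined in the same way from port $u$, for the function $e^{\alpha\langle y_0,y_1\rangle}-1$.

We have $|Z_b|\le C_1$ for a constant $C_1\ge2$, as well as $|U_{b,j}|\le CN$ and $|V_{u,b,j}|\le C\alpha N$. Put $\zeta_b=\mathbf 1\{b\text{ is complete}\}/\tilde w_b$. On $\mathcal G_u$, equation (7) gives $\mathbb E[Z_b\mid Y]=\zeta_b+O(e^{-cN^2})$.

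The three readings share only the calibration of $I_{o,b,j}$, which enters through products $\hat c_i\hat c'_{i'}$. Expanding them and applying Lemmas D.1 and D.2 gives, on $\mathcal G_u$,
$$\mathbb E[Z_bU_{b,j}V_{u,b,j}\mid Y]=\zeta_b\cdot\frac{\mathbf 1\{Y_r=g_{o,b,j}\}}{w_o}\cdot\frac{e^{\alpha\langle Y_{v_u},g_{u,b,j}\rangle}-1}{w_u}+O(e^{-cN^2}).$$
In a complete group, exactly one $j$ has $g_{o,b,j}=Y_r$, and for this $j$ we also have $g_{u,b,j}=Y_r$. Hence
$$\mathbb E\Big[Z_b\sum_jU_{b,j}V_{u,b,j}\ \Big|\ Y\Big]=\frac{\zeta_bF_u}{w_ow_u}+O(e^{-cN^2}).\tag{9}$$

To remove the factor $\zeta_b$, set $\gamma=1/(2C_1)$ and
$$\Pi_b=\prod_{b'<b}(1-\gamma Z_{b'})\in(0,2^N),\qquad W_u=\sum_{b=1}^N\gamma\,\Pi_bZ_b\sum_jU_{b,j}V_{u,b,j}.$$
Given $Y$, the factors of $\Pi_b$ are independent of each other and of the quantity in (9). The sum therefore telescopes, and on $\mathcal G_u$,
$$\mathbb E[W_u\mid Y]=\frac{F_u}{w_ow_u}\Big(1-\prod_{b=1}^N(1-\gamma\zeta_b)\Big)+O(e^{-cN^2}).$$
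On $\mathcal C$ the product is at most $(1-\gamma/2)^{\kappa N/2}$. Thus
$$\Big|\mathbb E[W_u\mid Y]-\frac{F_u}{w_ow_u}\Big|\le e^{-cN}\quad\text{on }\mathcal G_u\cap\mathcal C.\tag{10}$$

Finally, for a suitable constant $C_2$,
$$|W_u|\le D/2,\qquad D:=C_2\,\alpha N^2\sum_b\Pi_b .$$
The function $D$ **does not depend on $u$**. On $\mathcal G_u$ we have $\mathbb E[\Pi_b\mid Y]\le2$. By (8), the complement of $\mathcal G_u$ contributes at most $2^Ne^{-cN^2}$ to $\mathbb E_Q\Pi_b$. Since $\alpha\le m^{-2}$, it follows that
$$\mathbb E_QD\le C\alpha N^3=o(1)\quad\text{as }N\to\infty.\tag{11}$$

### D.4 Hiding the Edge

Let $A_u$ indicate that ports $o$ and $u$ are both idle, and let $\varrho=0.99^2$. Then $\mathbb E[A_u\mid Y]=\varrho/(w_ow_u)$.

For $u\ne o$, extend the seed by a bit $e$ recording whether the edge $rv_u$ is planted. Define $\pi_u$ through (4), with weights
$$\nu_u(\omega,1)=\nu(\omega)A_u,\qquad\nu_u(\omega,0)=\nu(\omega)\,(1-A_u+D-\varrho W_u).$$
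These weights are nonnegative because $|W_u|\le D/2$. Define a reference distribution $\pi_*$ with no planted edge and weights $\nu(\omega)(1+D)$. After summing over $e$, the joint laws of $(\omega,Y)$ under $\pi_u$ and $\pi_*$ are proportional to
$$Q(\omega,Y)\,(1+D+A_uF_u-\varrho W_u)\qquad\text{and}\qquad Q(\omega,Y)\,(1+D).\tag{12}$$
By (11), both normalizing constants are $1+o(1)$. Also, $|A_uF_u-\varrho W_u|\le(1+D)/2$. We draw three consequences.

*The edge is usually present.* We have
$$\pi_u(e=1)=(1+o(1))\,\mathbb E_Q[A_u(1+F_u)]\ge(0.99/1.01)^2-o(1)\ge0.9 .$$

*The novel task satisfies (5).* Summing (12) over $Y$ gives $\pi_u(\omega)\le2\pi_*(\omega)$.

*An auxiliary task reveals almost nothing.* Let $P_u$ and $P_*$ be the laws of $Y$. By (12), the ratio $P_u/P_*$ is a constant multiple of $1+\varepsilon_u(Y)$, where
$$\varepsilon_u=\frac{\mathbb E[A_uF_u-\varrho W_u\mid Y]}{\mathbb E[1+D\mid Y]} .$$
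We always have $|\varepsilon_u|\le1/2$, and by (10), $|\varepsilon_u|\le e^{-cN}$ on $\mathcal G_u\cap\mathcal C$. Since (8) holds for every task, it holds under both $P_u$ and $P_*$. The constant multiple cancels in the symmetrized divergence, so
$$\mathrm{KL}(P_u\|P_*)+\mathrm{KL}(P_*\|P_u)=\mathbb E_{P_u}\log(1+\varepsilon_u)-\mathbb E_{P_*}\log(1+\varepsilon_u)\le e^{-cN}.\tag{13}$$

### D.5 Completion of the Proof

Because $N$ is at least a fixed power of $d$, we can choose the exponent in the theorem so that $K$ times the bound (13) is at most $0.01\log p$. Let $u$ be uniform on $\Gamma\setminus\{o\}$.

If the planted edge is present in the novel task, a correct neighborhood identifies $u$. A method as in (a) therefore identifies $u$ with probability at least $0.4$. By (1) and (5),
$$\frac{0.4}3\log p\le\log8+0.01\log p+\frac{n'\alpha^2}2 .$$
For large $d$ this gives $n'\ge(\log p)/(5\alpha^2)$.

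A list as in (b) contains $v_u$ with probability at least $0.4$. Then (1) gives $\frac{0.4}{12}\log p\le\log2+0.01\log p$, which fails for large $p$. ∎

## E Proof of Lemmas for Theorem 4.2

### E.1 Proof of Lemma C.1

The function $\tanh(z)/z$ is decreasing for $z>0$, and $\tanh(\alpha)/\alpha\le1-\alpha^2/4$ for $\alpha\le1/2$. So $\sum_t\tanh|\theta_{st}|\le1-\alpha^2/4$ for every $s$. By Section 2.3, each absolute row sum of $\Sigma_\theta$ is at most $\sum_{j\ge0}(1-\alpha^2/4)^j=4/\alpha^2$.

For the lower bound, put $h_i=\sum_j\theta_{ij}X_j$ and $\rho_i=X_i-\tanh h_i$. Let $\partial_if$ be half the difference between the values of $f$ at $x_i=1$ and $x_i=-1$. Conditioning on the other spins gives
$$\mathbb E[\rho_if]=\mathbb E[\operatorname{sech}^2(h_i)\,\partial_if].$$
Hence $\mathbb E\rho_iX_i\ge c_*$ and $\mathbb E\rho_i^2\le1$. For $j\ne i$, it gives $\mathbb E\rho_iX_j=0$ and $|\mathbb E\rho_i\rho_j|\le|\theta_{ij}|$. So for every vector $a$,
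$$\mathbb E[(a\cdot\rho)(a\cdot X)]\ge c_*\|a\|_2^2,\qquad\mathbb E(a\cdot\rho)^2\le2\|a\|_2^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### E.2 Proof of Lemma C.2

Let $w^*=(\theta_{rt})_{t\in L}$ and $\epsilon=\lambda/2$, and let $\hat\Sigma$ be the sample second moment matrix on $L$. By Hoeffding's inequality, with probability at least $1-\delta/2$, all entries of $\nabla\ell(w^*)$ and of $\hat\Sigma-(\Sigma_\theta)_{LL}$ are at most $\epsilon$ in absolute value.

The point $w^*$ is feasible in (3), and $\nabla^2\ell\succeq c_*\hat\Sigma$ on the feasible set. With $\Delta=\hat w-w^*$, optimality gives
$$\frac{c_*}2\Delta^T\hat\Sigma\Delta\le3\epsilon\|\Delta_{\mathcal N(r)}\|_1-\epsilon\|\Delta_{L\setminus\mathcal N(r)}\|_1 .$$
In particular, $\|\Delta\|_1\le4\sqrt d\,\|\Delta\|_2$. Since $d\epsilon\le c_0$, Lemma C.1 gives, for small $c_0$,
$$\Delta^T\hat\Sigma\Delta\ge(c_*^2/2-16d\epsilon)\|\Delta\|_2^2\ge(c_*^2/4)\|\Delta\|_2^2 .$$
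Therefore $\|\Delta\|_2\le24c_*^{-3}\sqrt d\,\epsilon<\alpha/2$. ∎

## F Proof of Lemmas for Theorem 4.3

### F.1 Proof of Lemma B.1

*Typicality.* First take an isolated, undecorated block. By Stirling's formula, pattern frequencies $f$ have probability at most $\exp(m(\Phi(f)-\max\Phi)+o(m))$, where
$$\Phi(f)=\mathrm{Entropy}(f)+\frac{\beta_0}2\sum_{i=1}^n\Big(\sum_yf(y)y_i\Big)^2 .$$
By subadditivity of entropy, every maximizer is a product measure. Its coordinate means then maximize the Curie–Weiss functional, so they equal $\pm\mu$. The maximizers are thus exactly the functions $f_*(\cdot\circ g)$. For small $\eta$, frequencies within $\eta$ of this function force $g_I=g$. There are polynomially many frequency vectors, so the block is atypical with probability at most $e^{-cm}$.

In a decorated layer, condition on all spins outside the block. Its Hamiltonian then differs from the isolated one by at most $5\sqrt m$. Probabilities change by a factor at most $e^{10n\sqrt m}$, so the bound holds conditionally, with a smaller $c$.

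*Agreement of phases.* By a union bound, it suffices to treat one sample. Call a block *weak* if its spin sum is below $\mu m/2$ in absolute value. By the conditional bound just proved, any $k$ given blocks are all weak with probability at most $e^{-cmk}$.

We use Peierls' argument. If two blocks have different signs, they are separated by a minimal edge cut of $\Gamma$, each of whose edges joins blocks of different signs. At most $C^j$ minimal cuts of size $j$ separate two given sites. Indeed, such a cut is a circuit or a boundary-to-boundary arc in the dual grid, and it passes within distance $O(j)$ of one of the two sites.

Fix a cut of size $j$. If at least $j/2$ of its edges touch weak blocks, then at least $j/8$ of its at most $2j$ endpoints are weak. This has probability at most $4^je^{-cmj/8}$.

Otherwise, suppose the signs differ across every edge of the cut. Flip all spins on one side, including the extra nodes. This map is injective, preserves the decorations, and multiplies the Gibbs weight by at least $\exp(j\mu^2\sqrt m/4)$. So this case has probability at most $\exp(-j\mu^2\sqrt m/4)$. Summing over all cuts gives $e^{-c\sqrt m}$. ∎

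### F.2 Proof of Lemma D.1

An overlap takes one of $n+1$ values $k$. The corresponding numbers $e^{hk}$ are bounded and are separated by at least $ch$. By Lagrange interpolation, the indicator of any one value can be written as $\sum_{\xi=0}^nb_\xi e^{h\xi k}$, with $|b_\xi|\le Ch^{-n}$. Write $\psi$ as a combination of products of such indicators, with one factor for each pair $i<j$, and expand. The resulting coefficients, multiplied by $(n+1)^{\binom l2}$, define $R$. They are at most $h^{-C_0}$ because $h\le1/2$ and $l\le q^2$. Averaging over the nodes proves the identity. ∎

### F.3 Proof of Lemma D.2

*The coefficients.* For a frequency vector $f$, let $\sigma_i(f)=\sum_yf(y)^i$ for $1\le i\le q$, and put $\sigma^*=\sigma(f_*)$. For $z\in\mathbb C^q$ near $\sigma^*$, let $P_z$ be the monic polynomial of degree $q$ whose roots have power sums $z_i/z_1$. By Newton's identities, its coefficients are analytic in $z$.

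At $z=\sigma^*$ the roots are the numbers $f_*(y)$. The largest, $((1+\mu)/2)^n$, is simple and nonzero. It therefore continues to an analytic root $t(z)$, which is the only root in a fixed neighborhood. Define $c_i(z)$ by
$$\sum_{i=1}^qc_i(z)\,t^i=\frac{t\,P_z(t)}{(t-t(z))\,t(z)\,P_z'(t(z))}.$$
This polynomial equals one at $t(z)$ and vanishes at the other roots. Fix $\rho>0$ such that every $c_i$ is analytic and bounded on the polydisc of radius $4\rho$ about $\sigma^*$.

For now, omit the conditioning in the definition of a calibration. Given $Y$, its probes are then i.i.d., with normalizer $w=1+O(N^{-3})$. Apply Lemma D.1 to the indicator that the first $i$ nodes have equal patterns. Each probe yields a vector with entries bounded by $N^{3C_0}$ and conditional mean
$$z=\sigma(f_I)/w .$$
Since $\sigma_1=1$, the roots of $P_z$ are the numbers $f_I(y)$. For small $\eta$ and large $N$, a typical block has $\|z-\sigma^*\|_\infty\le\rho/2$ and $t(z)=f_I(g_I)$. Thus $c_i=c_i(z)$ satisfies (6).

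*The estimators.* Split the first half of the probes into $N^2$ batches of size $\lceil N^{2+6C_0}\rceil$. In each batch, take the mean vector, subtract $\sigma^*$, and clip every coordinate to $[-\rho,\rho]$. For a typical block, Hoeffding's inequality shows that clipping occurs with probability at most $e^{-cN^2}$. The entries are polynomially bounded in $N$, so the clipped vector has mean $z-\sigma^*+O(e^{-cN^2})$.

Take the Taylor polynomial of $c_i$ of degree $N^2$ about $\sigma^*$. In each monomial, replace the $k$-th factor by the corresponding clipped coordinate from batch $k$. Call the result $\hat c_i$.

By Cauchy's estimates, a coefficient of degree $k$ is at most $C(4\rho)^{-k}$. Hence $|\hat c_i|\le C$, and the Taylor remainder on the polydisc of radius $\rho$ is $O(2^{-N^2})$. The batches are independent, so the conditional mean of $\hat c_i$ is the Taylor polynomial evaluated at the mean of the clipped vector. It therefore equals $c_i(z)+O(e^{-cN^2})$. The second half of the probes gives an independent copy $\hat c'_i$.

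*The conditioning.* Given $Y$, the law of a probe has density at most $4$ with respect to its law under $\nu$. So it contains a given node with probability at most $4q/m$. Since $m\ge T^3$, the probability that some node lies in more than $N^2$ probes is at most
$$m\,(4qT/m)^{N^2}\le e^{-N^2}.$$
Restoring the conditioning thus changes the conditional law by at most $e^{-N^2}$ in total variation. The estimators are bounded, so all three estimates in the lemma remain valid. ∎
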